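# On the accuracy of propagation delays in dynamical flow networks with feedback-controlled outflows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a dynamical flow network with $n$ cells, constant routing, and a time-invariant Lipschitz continuous outflow controller can reproduce a constant travel time. The network starts empty, and the delay and the maximum inflow are normalized to one. The error is the worst-case gap between the cumulative outflow and the delayed cumulative inflow. For monotone networks, i.e., cooperative ones whose allowed outflow to the environment is non-decreasing in the state, we prove that the optimal error is asymptotic to $1/\sqrt{2\pi n}$. Within this class, no topology and no nonlinearity improves on a chain of identical linear cells to leading order. This is a nonlinear, asymptotic counterpart of the extremality of the Erlang distribution. Without monotonicity, and with no bound on the Lipschitz constant, the optimal error is asymptotic to $1/(4n)$.

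## 1. Introduction

Point-queue networks are a standard model for signalized road traffic. In the open-loop models of [10, 15], mass leaving one queue reaches the next after a constant travel time. Como and Nilsson [4] proved well-posedness of a finite-dimensional model in which every outflow is limited by a Lipschitz continuous function of the whole state. Their model has no explicit travel times. Instead, they show by an example that a propagation delay can be produced by inserting intermediate cells that follow the Cell Transmission Model (CTM) [5].

This raises the question of how many cells a constant travel time costs. A chain of $n$ linear cells spreads a sharp front over a time of order $n^{-1/2}$. The framework of [4] allows much more, including saturation, spillback, branching, recirculation, and controllers that offer service to empty cells. Nonlinearity certainly helps for particular inflows. For instance, a single cell that stores one unit of mass and then overflows delays a unit step almost perfectly.

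In this paper, we answer the question for the worst case over inflows with a given maximum rate, with sharp leading constants. For monotone networks, the optimal normalized error is asymptotic to $1/\sqrt{2\pi n}$, which is the error of the linear chain (Theorem 3.1). For arbitrary Lipschitz continuous feedback, it is asymptotic to $1/(4n)$ (Theorem 4.1). Both theorems include bounds for finite $n$. For example, an error of one percent requires at least $523$ cells in any monotone network, while $30$ cells suffice without monotonicity.

The closest earlier results concern linear systems and difference schemes. Aldous and Shepp [1] proved that the Erlang distribution has the least variance among absorption times of $n$-state continuous-time Markov chains with a given mean. O'Cinneide [16] strengthened this to the convex order, which settles our question for linear compartmental networks. These results do not extend by linearization along a trajectory, since this yields a time-inhomogeneous chain, whose absorption time can be nearly deterministic. In fact, exact optimality of the linear chain fails for nonlinear networks (Example 2.3). In numerical analysis, monotone schemes are at most first-order accurate [8], and Kuznetsov's $O(\sqrt{\Delta x})$ error bound [14] is sharp [20, 21]. Those lower bounds concern a fixed scheme repeated on a uniform grid. Ours holds uniformly over networks with no grid structure, no locality, and no common bound on the nonlinearities.

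The proof compares the filling and the emptying of the network at two independent times, in the spirit of Kružkov's doubling of variables [13]. It shows that each cell contributes a minimal amount of dissipation. As $n\to\infty$, this gives a nonlinear parabolic inequality whose extremal solution is Gaussian.

### 1.1. Notation

Vector inequalities and the positive part $[\cdot]_+$ are entry-wise, and $\mathbf 1$ is the all-one vector. Throughout, $\|\cdot\|$ is the $\ell_1$-norm, so $\|x\|$ is the total mass of a state $x\ge0$. We write $F(t-)$ for a left limit and
$$D F(t)=\liminf_{t'\uparrow t}\frac{F(t)-F(t')}{t-t'}$$
for the lower left derivative in time. A positive number divided by zero is $+\infty$.

## 2. Model

The cells are the links $\mathcal E=\{1,\dots,n\}$ of a directed multigraph, and the state $x\in\mathcal X=\mathbb R_+^{\mathcal E}$ lists their volumes. A fraction $R_{ij}\ge0$ of the outflow $z_i$ of cell $i$ goes to the adjacent cell $j$, and the rest leaves the network. The matrix $R$ is row sub-stochastic and out-connected, i.e., its spectral radius is less than one.

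An *input* is a measurable function $u:\mathbb R_+\to[0,1]$, extended by zero to negative times. It is split among the cells according to a probability vector $p$. Given a Lipschitz continuous controller $\zeta:\mathcal X\to\mathbb R_+^{\mathcal E}$, the dynamics are
$$\dot x=pu-(I-R^T)z,\qquad x\ge0,\qquad 0\le z\le\zeta(x),\qquad x^T(\zeta(x)-z)=0. \tag{2.1}$$
We call $(R,p,\zeta)$ a *network*. By [4, Theorem 3.1], system (2.1) has a unique solution, with $x$ absolutely continuous, for every input and every initial state.

Let $x(0)=0$. The cumulative inflow is $U(t)=\int_0^tu$, and the cumulative outflow to the environment is $Y(t)=U(t)-\|x(t)\|$. A road with unit travel time would give $Y(t)=U(t-1)$. We therefore define the *error* of the network as
$$\sup_u\sup_{t\ge0}|Y(t)-U(t-1)|=\sup_u\sup_{t\ge0}\Big|\,\|x(t)\|-\int_{t-1}^tu\,\Big|. \tag{2.2}$$
For other values of the travel time and the maximum inflow, all the error bounds below are multiplied by the product of the two.

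Put $f(x)=-(I-R^T)\zeta(x)$. We call the network *monotone* if

* **(M1)** $f_i$ is non-decreasing in $x_j$ for all $j\ne i$;
* **(M2)** $\mathbf 1^Tf$ is non-increasing in every $x_j$.

These are the conditions behind the $\ell_1$-contraction principle for flow networks [3]. We denote by $\varepsilon_n$ the infimum of the error over all networks with $n$ cells, and by $\varepsilon_n^{\rm mon}$ its infimum over the monotone ones. Three examples illustrate these definitions.

**Example 2.1.** If each $\zeta_i$ is a non-decreasing function of $x_i$ alone, then the network is monotone for every $R$. This covers point queues with constant capacities and the functions $C_ix_i/(x_i+\kappa_i)$ considered in [4]. The CTM on a line is also monotone. There, $\zeta_i=\min\{d_i(x_i),s_{i+1}(x_{i+1})\}$ for $i<n$ and $\zeta_n=d_n(x_n)$, with non-decreasing demands $d_i$ and non-increasing supplies $s_i$. Junctions with competing phases, and first-in-first-out diverges with supply constraints, need not be monotone.

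**Example 2.2.** Let $\zeta_i(x)=\kappa_ix_i$ with $\kappa_i>0$. Then $\|x(t)\|=\int_0^t\mathbb P(\Theta>s)u(t-s)\,ds$, where $\Theta$ is the absorption time of the associated Markov chain. The error is therefore
$$\max\{\mathbb E[\Theta-1]_+,\ \mathbb E[1-\Theta]_+\}.$$
For a line fed at its first cell with $\kappa_i=n$, the time $\Theta$ is Erlang distributed with mean one, and both expectations equal
$$\int_0^1(1-t)\frac{n^nt^{n-1}e^{-nt}}{(n-1)!}\,dt=\frac{n^ne^{-n}}{n!}\le\frac1{\sqrt{2\pi n}}. \tag{2.3}$$

**Example 2.3.** Take a single cell with $\zeta(x)=\frac13+[x-\frac23]_+/\eta$, so that $x\le\frac23+\eta$ at all times. Extend $x$ and $z$ by zero to negative times, and let
$$E=x(t)-\int_{t-1}^tu=x(t-1)-\int_{t-1}^tz.$$
If the cell is empty at some time in $[t-1,t]$, then $E\le0$. Otherwise $z\ge\frac13$ on this interval, and $E\le\frac13+\eta$.

If $x<\frac23$ on $[t-1,t]$, then $z\le\frac13$ there, and $E\ge-\frac13$. Otherwise, let $s$ be the last time in the interval with $x(s)\ge\frac23$. Then $E\ge\frac23-(s-t+1)-\frac13(t-s)\ge-\frac13$.

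Hence $\varepsilon_1^{\rm mon}\le\frac13<e^{-1}$, and a point queue can beat the linear chain (2.3).

## 3. Monotone Networks

This section shows that the advantage seen in Example 2.3 disappears as the number of cells grows.

**Theorem 3.1.** *For every $n\ge1$, the optimal error of monotone networks with $n$ cells satisfies*
$$\frac1{3(1+\sqrt{2n})}\le\varepsilon_n^{\rm mon}\le\frac{n^ne^{-n}}{n!}. \tag{3.1}$$
*Moreover,*
$$\lim_{n\to\infty}\sqrt{2\pi n}\;\varepsilon_n^{\rm mon}=1. \tag{3.2}$$

We begin with a comparison principle. It combines the contraction argument of [3] with the corresponding property of the reflection map of [7], for which see [11].

**Lemma 3.2.** *Let $x,\tilde x$ solve (2.1) with inputs $u,\tilde u$. If the network is monotone, then*
$$\|[x(t)-\tilde x(t)]_+\|\le\|[x(0)-\tilde x(0)]_+\|+\int_0^t[u-\tilde u]_+. \tag{3.3}$$
*For any network and any fixed initial state, $x(t)$ depends continuously on the input in $L^1[0,t]$.*

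**Proof.** Put $w=\zeta(x)-z$, so that $\dot x=pu+f(x)+(I-R^T)w$, and define $\tilde w$ likewise. At a given time, let
$$\mathcal I=\{i:x_i>\tilde x_i\}\cup\{i:x_i=\tilde x_i,\ w_i<\tilde w_i\}.$$
The derivative of $x_i-\tilde x_i$ vanishes almost everywhere on its zero set. Hence the derivative of $\|[x-\tilde x]_+\|$ is almost everywhere equal to $\sum_{i\in\mathcal I}(\dot x_i-\dot{\tilde x}_i)$.

By (2.1), $w_j\le\tilde w_j$ for $j\in\mathcal I$ and $w_j\ge\tilde w_j$ for $j\notin\mathcal I$. Therefore
$$\sum_{i\in\mathcal I}\big[(I-R^T)(w-\tilde w)\big]_i=\sum_j(w_j-\tilde w_j)\Big(1_{\{j\in\mathcal I\}}-\sum_{i\in\mathcal I}R_{ji}\Big)\le0,$$
and so
$$\frac d{dt}\|[x-\tilde x]_+\|\le[u-\tilde u]_++\sum_{i\in\mathcal I}\big(f_i(x)-f_i(\tilde x)\big).$$
Adding the same inequality with the two solutions exchanged, and applying Gronwall's lemma, proves continuity.

Under (M1) and (M2), the function $\sum_{i\in\mathcal I}f_i=\mathbf 1^Tf-\sum_{i\notin\mathcal I}f_i$ is non-increasing in the coordinates in $\mathcal I$ and non-decreasing in the others. The last sum in the display is then non-positive, which gives (3.3). ∎

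Now fix a monotone network whose error is at most some $\varepsilon>0$. Let $x^+$ be the *filling* solution, with $x^+(0)=0$ and $u\equiv1$. Applying (3.3) to $x^+$ and its time shifts shows that it is non-decreasing. Its mass is at most $1+\varepsilon$, so it converges to a state $x^*$. By (3.3) the flow is continuous in the initial state, so $x^*$ is an equilibrium for $u\equiv1$.

Let $x^-$ be the *emptying* solution, with $x^-(0)=x^*$ and $u\equiv0$. By (3.3) we have $x^-\le x^*$, and comparison with time shifts then shows that $x^-$ is non-increasing. Define
$$\mu=\dot x^+,\qquad\nu=-\dot x^-,\qquad C(t,s)=\|[x^+(t)-x^-(s)]_+\|.$$

**Lemma 3.3.** *We have $\|x^+(1)\|\ge1-\varepsilon$ and $\|x^-(1)\|\le\varepsilon$. Wherever they are defined, $\|\mu\|$ and $\|\nu\|$ are at most one, and*
$$\|\mu(t)\|,\ \|\nu(t)\|\ge1-\frac{2\varepsilon}{1-t},\qquad t<1. \tag{3.4}$$
*Furthermore, for $t,s,d\ge0$,*
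$$C(t+d,s+d)\le C(t,s)+d,\qquad C(t,s)\le\min\{t,s\}, \tag{3.5}$$
*and $C(t,t)\ge t-2\varepsilon$ for $t\le1$.*

**Proof.** The bound on $x^+(1)$ is immediate from (2.2). The input $1_{[0,t]}$ produces at time $t+1$ a state of mass at most $\varepsilon$. By (3.3), this state is within $\|x^+(t)-x^*\|$ of $x^-(1)$. Letting $t\to\infty$ gives the bound on $x^-(1)$.

By (3.3), $\|x^\pm(t+d)-x^\pm(t)\|$ is non-increasing in $t$. At $t=0$ it is at most $d$, by comparison of $x^+$ with the zero solution and of $x^-$ with the constant solution $x^*$. Hence $\|\mu\|$ and $\|\nu\|$ are non-increasing and at most one. Each has integral at least $1-2\varepsilon$ over $[0,1]$, which gives (3.4).

The first inequality in (3.5) is (3.3). The second follows from it because $C(t,0)=C(0,s)=0$. Finally, $C(t,t)\ge C(1,1)-(1-t)\ge t-2\varepsilon$. ∎

Next, we cut the equilibrium volume into pieces and record when each piece is filled and when it is emptied. A *slice* is a triple $(i,\ell,r)$ with $i\in\mathcal E$, $0<\ell<x_i^*$, and $0<r<1$. Let $m$ be the measure on slices that is Lebesgue measure in $(\ell,r)$ for each $i$. The filling and emptying times of a slice are
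$$T=\min\{t:x_i^+(t)\ge\ell\},\qquad S=\inf\{s:x_i^-(s)\le\ell\}\in(0,\infty].$$
Then
$$m\{T\le t,\ S\le s\}=C(t,s). \tag{3.6}$$

Within cell $i$, the time $T$ has density $\mu_i$, and the finite values of $S$ have density $\nu_i$. We may therefore discard a null set of pairs $(i,\ell)$ and assume that $\mu(T)$ exists with $\mu_i(T)>0$ for every slice. Likewise, we assume that $\nu(S)$ exists with $\nu_i(S)>0$ whenever $S<\infty$.

Wherever the derivatives involved exist, put
$$\alpha(t,s)=\sum_{j:\,x_j^+(t)\ge x_j^-(s)}\mu_j(t),\qquad\beta(t,s)=\sum_{j:\,x_j^+(t)\ge x_j^-(s)}\nu_j(s),$$
and set $\alpha(t,\infty)=\|\mu(t)\|$ and $\beta(t,\infty)=0$. Both $\alpha(t,\cdot)$ and $\beta(\cdot,s)$ are non-decreasing, right-continuous step functions. Taking the right derivative at $d=0$ in (3.5) gives
$$\alpha(t,s)+\beta(t,s)\le1, \tag{3.7}$$
which also holds for $s=\infty$. It is essential that the sums include the cells with $x_j^+(t)=x_j^-(s)$.

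We assign two *levels* to each slice by spreading it over the jumps of $\alpha$ and $\beta$, as in the distributional transform [18]:
$$V=(1-r)\,\alpha(T,S)+r\,\alpha(T,S-),\qquad W=1-(1-r)\,\beta(T,S)-r\,\beta(T-,S).$$

**Lemma 3.4.** *The levels have the following properties.*

1. *The image of $m$ under $(T,V)$ is Lebesgue measure on $\{(t,v):0<v<\|\mu(t)\|\}$. The image under $(S,W)$ of its restriction to $\{S<\infty\}$ is Lebesgue measure on $\{(s,v):1-\|\nu(s)\|<v<1\}$.*
2. *We have $0\le V\le W\le1$. If $S=\infty$, then $W=1$. Otherwise, $W-V\ge r(\mu_i(T)+\nu_i(S))$.*
3. *If two slices satisfy $T_1\ge T_2$ and $S_1\le S_2$, then $V_1\le W_2$.*
4. *For every $c\in(0,1)$, $m\{V\le c\le W\}\le2\varepsilon$. Consequently, $\int(W-V)\,dm\le2\varepsilon$.*

**Proof.** (1) A slice of cell $i$ with $T=t$ has $\ell=x_i^+(t)$. Thus the image of $m$ under $(T,S)$ is $dt\,\alpha(t,ds)$. Given $(T,S)$, the level $V$ is uniform on the corresponding jump interval of $\alpha(T,\cdot)$, and these intervals tile $[0,\|\mu(T)\|]$. The same argument applies to $\beta$ and $1-W$.

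(2) If $S<\infty$, then cell $i$ itself contributes $\mu_i(T)$ to the jump of $\alpha(T,\cdot)$ at $S$, and $\nu_i(S)$ to the jump of $\beta(\cdot,S)$ at $T$. The claims now follow from (3.7) and the definitions.

(3) By (3.7),
$$V_1\le\alpha(T_1,S_1)\le\alpha(T_1,S_2)\le1-\beta(T_1,S_2)\le1-\beta(T_2,S_2)\le W_2.$$

(4) By (1) and (2), the measure in question equals
$$m\{V\le c\}-m\{W<c\}=\int_0^\infty\min\{c,\|\mu\|\}\,dt-\int_0^\infty\big[\|\nu\|-1+c\big]_+\,ds.$$
Split both integrals at time one. The first is at most $c+\|x^*\|-\|x^+(1)\|$, and the second is at least $\|x^*\|-\|x^-(1)\|-1+c$. By Lemma 3.3, their difference is at most $2\varepsilon$. Integrating over $c$ gives the last claim. ∎

The gap $W-V$ plays the role of dissipation, and Lemma 3.4(4) bounds it from above by the error. The next lemma bounds it from below, and is where the number of cells enters.

**Lemma 3.5.** *Let $B\subseteq\{S<\infty\}$ be a measurable set of slices that meets at most $k$ cells, and suppose that membership in $B$ does not depend on $r$. Then, for every square-integrable Borel function $\chi:\mathbb R\to\mathbb R_+$,*
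$$2\Big(\int_B\chi(T-S)\,dm\Big)^2\le k\int_{\mathbb R}\chi^2\ \int_B(W-V)\,dm.$$

**Proof.** Put $\Delta=1/\mu_i(T)+1/\nu_i(S)$. Integrating Lemma 3.4(2) over $r$, and comparing the arithmetic and harmonic means, gives
$$\int_B(W-V)\,dm\ge\frac12\int_B\big(\mu_i(T)+\nu_i(S)\big)\,dm\ge2\int_B\frac{dm}{\Delta}.$$
In each cell, $\ell\mapsto T-S$ is increasing on the interval where $S$ is finite, with derivative $\Delta$ almost everywhere. Hence $\int_B\chi(T-S)^2\Delta\,dm\le k\int_{\mathbb R}\chi^2$. The Cauchy–Schwarz inequality completes the proof. ∎

These lemmas suffice for (3.1). For the sharp constant, we must follow how dissipation accumulates in time at each level. For $c\in(0,1)$ and $t\in[0,1]$, define
$$H_c(t,s)=ct+(1-c)s-C(t,s),\qquad G(t,c)=\min_{s\ge0}H_c(t,s).$$
By (3.5),
$$H_c(t,s)\ge\max\{c(t-s),\,(1-c)(s-t)\}. \tag{3.8}$$
Thus the minimum is attained, and $0\le G(t,c)\le H_c(t,t)\le2\varepsilon$.

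The function $G$ is concave in $c$, being a minimum of affine functions. It is also non-decreasing in $t$. Indeed, $H_c(t+d,s)\ge H_c(t,s-d)$ for $s\ge d$, while $H_c(t+d,s)\ge ct=H_c(t,0)$ for $s<d$.

At level $c$, call a slice *low* if $W<c$, *high* if $V>c$, and *crossing* otherwise. With $\sup\emptyset=0$, set
$$s_c(t)=\sup\{S:\text{the slice is low and }T\le t\},\qquad X_c(t)=m\{\text{crossing},\ \min\{T,S\}\le t\}.$$
By this definition and Lemma 3.4(3),
$$\text{low and }T\le t\ \Rightarrow\ S\le s_c(t),\qquad\quad\text{high and }T\ge t\ \Rightarrow\ S\ge s_c(t). \tag{3.9}$$

**Lemma 3.6.** *Let $\rho\ge2\varepsilon/\min\{c,1-c\}$ and $0\le t<1-2\rho$. Then $|s_c(t)-t|\le\rho$ and*
$$X_c(t-\rho)\le G(t,c)\le H_c(t,s_c(t))\le X_c(t+\rho). \tag{3.10}$$

**Proof.** By Lemma 3.4(1),
$$m\{T\le t,\ V\le c\}\le ct,\qquad m\{S\le s,\ W\ge c\}\le(1-c)s.$$
By (3.4), both are equalities when $t,s\le1-\rho$. Adding them and subtracting (3.6) yields
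$$\begin{aligned}H_c(t,s)\ge{}&m\{\text{crossing},\ T\le t\text{ or }S\le s\}\\&+m\{\text{low},\ T\le t,\ S>s\}+m\{\text{high},\ T>t,\ S\le s\},\end{aligned} \tag{3.11}$$
again with equality when $t,s\le1-\rho$.

Take $s=\min\{s_c(t),1-\rho\}$. The last term of (3.11) vanishes by (3.9), since $m\{S=s\}=0$. Therefore, by Lemma 3.4(1) and (4),
$$(1-c)s=m\{S\le s,\ W\ge c\}\le2\varepsilon+m\{\text{high},\ T\le t\}\le2\varepsilon+(1-c)t.$$
It follows that $s\le t+\rho<1-\rho$, so $s=s_c(t)$.

The middle term of (3.11) now vanishes too. Thus $H_c(t,s_c(t))$ equals the first term, which is at most $2\varepsilon$. Then (3.8) gives $|s_c(t)-t|\le\rho$, and the last inequality of (3.10) follows.

Finally, any minimizer $s$ of $H_c(t,\cdot)$ satisfies $s\ge t-\rho$, by (3.8) and $G\le2\varepsilon$. Applying (3.11) at this $s$ gives the first inequality of (3.10). ∎

**Lemma 3.7.** *Consider a sequence of monotone networks with $n\to\infty$ and $\sqrt n\,\varepsilon\to\gamma<\infty$. There exist a non-decreasing function $K:[0,1]\to[0,1]$ and a function $g:[0,1]\times(0,1)\to[0,2\gamma]$, non-decreasing in $t$ and concave in $c$, such that for almost every $t$,*
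$$D\int_a^bg(t,c)\,dc\ \ge\ \frac{2(b-a)^2}{K'(t)\,\big(\partial_cg(t,a)-\partial_cg(t,b)\big)} \tag{3.12}$$
*for all $0<a<b<1$ at which $g(t,\cdot)$ is differentiable.*

**Proof.** Let $K_n(t)$ be the fraction of cells with $x_i^+(t)\ge x_i^-(t)$, which is non-decreasing in $t$. The functions $\sqrt n\,G$ are uniformly bounded and concave in $c$, hence uniformly Lipschitz in $c$ on compact subintervals of $(0,1)$. Apply Helly's selection theorem to $K_n$ and to $\sqrt n\,G(\cdot,c)$ for each rational $c$. This gives a subsequence along which $K_n\to K$ and $\sqrt n\,G\to g$ at every point.

Fix $0<t_1<t_2<1$, $0<a<b<1$, and $0<d<\min\{a,1-b\}$. Put $\rho=2\varepsilon/\min\{a,1-b\}$. For large $n$, Lemma 3.6 applies to all $c\in[a,b]$ and $t\le t_2$.

Let $\underline V$ and $\overline W$ be the values of $V$ and $W$ at $r=1$, so that $[V,W]\subseteq[\underline V,\overline W]$. We will apply Lemma 3.5 to
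$$B=\{t_1+3\rho\le T\le t_2-3\rho,\quad a<\underline V,\quad\overline W<b\}.$$

*The measure of $B$.* Since $W-V\ge r(\overline W-\underline V)$, we have $\int(\overline W-\underline V)\,dm\le4\varepsilon$. Thus $\overline W-\underline V\le\sqrt\varepsilon$ outside a set of measure $4\sqrt\varepsilon$. Any slice outside that set belongs to $B$ if $T$ is in the required range and $a+\sqrt\varepsilon<V<b-\sqrt\varepsilon$. By Lemma 3.4(1) and (3.4), for large $n$,
$$m(B)\ge(t_2-t_1-6\rho)(b-a-2\sqrt\varepsilon)-4\sqrt\varepsilon.$$

*The number of cells.* Every slice in $B$ is high at level $a$ and low at level $b$. By (3.9),
$$s_a(T)\le S\le s_b(T). \tag{3.13}$$
In particular $|S-T|\le\rho$, so both $T$ and $S$ lie in $(t_1+\rho,t_2-\rho]$. The cell of such a slice satisfies $x_i^+(t_1)<\ell<x_i^-(t_1)$ and $x_i^+(t_2)\ge\ell\ge x_i^-(t_2)$. Hence $B$ meets at most $n(K_n(t_2)-K_n(t_1))$ cells.

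*The dissipation.* By Fubini's theorem and (3.10),
$$\int_B(W-V)\,dm\le\int_a^b\big(X_c(t_2-\rho)-X_c(t_1+\rho)\big)\,dc\le\int_a^b\big(G(t_2,c)-G(t_1,c)\big)\,dc.$$

*The range of $T-S$.* For a slice in $B$, $c\in\{a,b\}$, and $c'\in(0,1)$, monotonicity of $G$ and (3.10) give
$$\begin{aligned}G(t_1,c')\le H_{c'}(T,s_c(T))&=H_c(T,s_c(T))+(c'-c)(T-s_c(T))\\&\le G(t_2,c)+(c'-c)(T-s_c(T)).\end{aligned}$$
Take $(c,c')=(b,b+d)$ and $(c,c')=(a,a-d)$. Together with (3.13), this yields
$$\frac{G(t_1,b+d)-G(t_2,b)}d\le T-S\le\frac{G(t_2,a)-G(t_1,a-d)}d.$$

Now apply Lemma 3.5 with $\chi$ the indicator of this interval. The factor $n$ in the number of cells supplies a factor $\sqrt n$ to each of the two expressions involving $G$. Letting $n\to\infty$, we obtain
$$\begin{aligned}2(t_2-t_1)^2(b-a)^2\le{}&\big(K(t_2)-K(t_1)\big)\int_a^b\big(g(t_2,c)-g(t_1,c)\big)\,dc\\&\times\frac{g(t_2,a)-g(t_1,a-d)+g(t_2,b)-g(t_1,b+d)}d.\end{aligned}$$

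For almost every $t$, the function $K$ is differentiable at $t$, and $g(\cdot,c)$ is continuous at $t$ for every rational $c$, hence for every $c$. Take $t_2$ to be such a time and divide by $(t_2-t_1)^2$. Letting first $t_1\uparrow t_2$ and then $d\downarrow0$ gives (3.12). ∎

**Proof of Theorem 3.1.** The upper bound in (3.1) is Example 2.2. For the lower bound, we may assume that $q=1-2\varepsilon$ is positive. Let $B=\{T\le1,\ S\le1\}$. By Lemma 3.3, $m(B)\ge q$ and
$$\int_B|T-S|\,dm\le\int_0^1\big(m\{T\le t\}+m\{S\le t\}-2C(t,t)\big)\,dt\le4\varepsilon.$$
The function $\chi(y)=[1-q|y|/(12\varepsilon)]_+$ therefore satisfies $\int_B\chi(T-S)\,dm\ge2q/3$ and $\int\chi^2=8\varepsilon/q$. Lemmas 3.5 and 3.4(4) give $q^3\le18n\varepsilon^2$. Hence
$$3\sqrt{2n}\,\varepsilon\ge(1-2\varepsilon)^{3/2}\ge1-3\varepsilon,$$
which proves (3.1).

For (3.2), let $\gamma=\liminf\sqrt n\,\varepsilon_n^{\rm mon}$. By (2.3), $\gamma$ is finite and it suffices to show that $\gamma\ge1/\sqrt{2\pi}$. Take $g$ and $K$ from Lemma 3.7, applied to a sequence of networks that realizes $\gamma$.

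Fix $\delta\in(0,\frac12)$, put $L=1-2\delta$, and define
$$\bar g(t,c)=\frac1{\delta^2}\int_c^{c+\delta}\int_a^{a+\delta}g(t,v)\,dv\,da,\qquad0<c<L.$$
This function is twice continuously differentiable in $c$, with
$$-\partial_c^2\bar g(t,c)=\frac1{\delta^2}\int_c^{c+\delta}\big(\partial_cg(t,a)-\partial_cg(t,a+\delta)\big)\,da\ge0.$$
Integrate (3.12) over $a\in(c,c+\delta)$ with $b=a+\delta$. By Fatou's lemma and Jensen's inequality for $y\mapsto1/y$, we get, for almost every $t$ and every $c\in(0,L)$,
$$D\bar g(t,c)\ge\frac2{K'(t)\,|\partial_c^2\bar g(t,c)|}. \tag{3.14}$$

Let $\Phi$ be the standard normal distribution function, and let $\Psi=\Phi'\circ\Phi^{-1}$ be the Gaussian isoperimetric function (see, e.g., [2]). It vanishes at $0$ and $1$, and satisfies $\Psi\Psi''=-1$ and $\Psi(\frac12)=1/\sqrt{2\pi}$. Put $J(c)=\Psi(c/L)$ and
$$A(t)=\min_{0<c<L}\frac{\bar g(t,c)+\delta}{J(c)}.$$
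The minimum is attained because $J$ vanishes at both endpoints. The function $A$ is positive and non-decreasing.

Let $c$ be a minimizer at time $t$. The function $\bar g(t,\cdot)+\delta-A(t)J$ has a minimum at $c$, so
$$|\partial_c^2\bar g(t,c)|\le-A(t)J''(c)=\frac{A(t)}{L^2J(c)}.$$
Moreover, $A(t)-A(t')\ge(\bar g(t,c)-\bar g(t',c))/J(c)$ for $t'<t$. With (3.14), this gives $A'\ge2L^2/(K'A)$ almost everywhere. Since $\int_0^1K'\le1$,
$$A(1)^2\ge\int_0^12AA'\,dt\ge4L^2\int_0^1\frac{dt}{K'(t)}\ge4L^2.$$
Consequently,
$$2\gamma+\delta\ge\bar g(1,L/2)+\delta\ge A(1)\,J(L/2)\ge\frac{2(1-2\delta)}{\sqrt{2\pi}}.$$
Letting $\delta\downarrow0$ completes the proof. ∎

**Remark 3.8.** The lower bounds use only the rectangular inputs $1_{[0,t]}$. From the dynamics, they use only time invariance, inequality (3.3), and the fact that the empty state is an equilibrium for $u\equiv0$. They therefore also hold for every system $\dot x=pu+f(x)$ on $\mathbb R_+^n$ in which $f$ is Lipschitz continuous, $f(0)=0$, and (M1)–(M2) hold. This allows state-dependent routing. It also covers autonomous semi-discrete monotone schemes of this form, with arbitrary meshes and stencils.

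## 4. General Networks

We now drop monotonicity. An exact delay remains impossible, but the error decays much faster.

**Theorem 4.1.** *The optimal error of networks with $n$ cells satisfies*
$$\varepsilon_n\ge\frac1{4n+2}\quad(n\ge1),\qquad\qquad\varepsilon_n\le\frac1{4(n-4)}\quad(n\ge5).$$
*In particular, $4n\,\varepsilon_n\to1$. The upper bound holds even if the infimum is restricted to lines fed at the first cell. No bound is imposed on the Lipschitz constant of the controller.*

The construction is a fluid version of the bucket-brigade delay line [19]. We first describe it with time-periodic rates, and then generate the periodic signal inside the network.

**Lemma 4.2.** *Let $k\ge2$, $h=1/(k-1)$, and $\eta>0$. There are smooth $h$-periodic functions $\kappa_1,\dots,\kappa_k\ge0$ such that, for every input $v$, the solution of*
$$q_1'=v-\kappa_1q_1,\qquad q_j'=\kappa_{j-1}q_{j-1}-\kappa_jq_j\quad(2\le j\le k),\qquad q(0)=0,$$
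*satisfies $\big|\,\|q(\tau)\|-\int_{\tau-1}^\tau v\,\big|\le h/4+\eta$ for all $\tau\ge0$.*

**Proof.** Let $\omega>0$ be small. Within the period $[0,h]$, choose $\kappa_{k-1},\dots,\kappa_1$ with disjoint supports in the window $(0,\omega)$, in this order, each with integral $\log(1/\omega)$.

Choose a smooth, positive, non-increasing function $\psi$ on $[0,h]$ that equals one on $[0,\omega]$, is constant near $h$, and satisfies $|\psi(y)-(1-y/h)|\le2\omega/h$. Set $\kappa_k=-\psi'/\psi$.

Consider a particle that enters cell $1$ at time $\sigma$ and leaves each cell $j$ at rate $\kappa_j$. Let $P(\tau,\sigma)$ be the probability that it is still in the line at time $\tau$. By linearity, $\|q(\tau)\|=\int_0^\tau P(\tau,\sigma)v(\sigma)\,d\sigma$.

Suppose that $\sigma\in[lh+\omega,(l+1)h)$ for an integer $l$. With probability at least $1-k\omega$, the particle advances exactly one cell in each of the next $k-1$ windows. It then reaches cell $k$ in the window that starts at $lh+1$. Hence $P(\tau,\sigma)$ is within $k\omega+2\omega/h$ of
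$$P_0(\tau,\sigma)=\min\Big\{1,\ \frac{[(l+1)h+1-\tau]_+}h\Big\},\qquad l=\lfloor\sigma/h\rfloor.$$

For small $\omega$, a particle in any cell at any time exits within $k+1$ periods with probability at least $\frac12$. Thus $P$ decays exponentially in $\tau-\sigma$, uniformly in $\omega$. Since the windows occupy a fraction $\omega/h$ of the time, it follows that
$$\sup_\tau\int_0^\tau|P(\tau,\sigma)-P_0(\tau,\sigma)|\,d\sigma\to0\qquad\text{as }\omega\downarrow0.$$

Finally, write $\tau-1=(l+y)h$ with $l\in\mathbb Z$ and $0\le y<1$. Then
$$\int_0^\tau P_0(\tau,\sigma)v(\sigma)\,d\sigma-\int_{\tau-1}^\tau v=(1-y)\int_{lh}^{(l+y)h}v-y\int_{(l+y)h}^{(l+1)h}v.$$
The absolute value of the right-hand side is at most $y(1-y)h\le h/4$. ∎

**Lemma 4.3.** *Let $\kappa_1,\dots,\kappa_k$ be as in Lemma 4.2 and let $\eta>0$. There exist a Lipschitz continuous vector field $F$ on $\mathbb R^2$ with $\|F\|\le\eta/e$, and bounded Lipschitz continuous functions $\hat\kappa_j:\mathbb R^2\to\mathbb R_+$, such that the solution of $\xi'=F(\xi)$, $\xi(0)=0$, satisfies*
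$$\xi(\tau)\ge0,\qquad\|\xi(\tau)\|\le\eta,\qquad\hat\kappa_j(\xi(\tau))=\kappa_j(\tau),\qquad\tau\ge0.$$

**Proof.** Put $\theta=2\pi\tau/h$ and $r=(1+e^{-4\theta})/2$, and consider the spiral
$$\xi=\big(1-r(\cos\theta-\sin\theta),\ 1-r(\cos\theta+\sin\theta)\big),$$
which starts at the origin. We have $\cos\theta\pm\sin\theta\le\min\{1+\theta,\sqrt2\}$. Also, $r\le1-\theta$ for $\theta\le\frac14$, and $r\le1/\sqrt2$ for $\theta\ge\frac14$. Hence $\xi\ge0$.

The pair $(r,\theta\bmod2\pi)$ gives smooth coordinates on the plane punctured at $(1,1)$. In these coordinates the spiral solves the autonomous equations $\theta'=2\pi/h$ and $r'=-(8\pi/h)(r-\frac12)$, and each $\kappa_j$ is a smooth function of the angle.

Multiply this vector field and these functions by a smooth non-negative cutoff that has compact support in the punctured plane and equals one for $\frac12\le r\le1$. Shrinking the plane about the origin by a sufficiently small factor then gives the bounds on $F$ and $\xi$. ∎

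**Proof of Theorem 4.1.** *Lower bound.* We use the Borsuk–Ulam theorem as in the theory of nonlinear widths [6], with the parametrization from Pinkus's proof [17] of the Hobby–Rice theorem [9].

Let the network have error $\varepsilon$. For $a\in\mathbb R^{n+1}$ with $\|a\|=1$, split $[0,1]$ into consecutive intervals of lengths $|a_1|,\dots,|a_{n+1}|$. Let $u_a$ equal one on the intervals with $a_j>0$, and zero everywhere else. By Lemma 3.2, the resulting state $x_a(1)\in\mathbb R^n$ is continuous in $a$. By the Borsuk–Ulam theorem, $x_a(1)=x_{-a}(1)$ for some $a$.

Both inputs vanish after time one, so the two solutions agree from then on. Applying (2.2) at time $1+t$ gives
$$\Big|\int_t^1(u_a-u_{-a})\Big|\le2\varepsilon,\qquad0\le t\le1.$$
This integral vanishes at $t=1$ and has constant slope $\pm1$ on each of the $n+1$ intervals. Thus the last interval has length at most $2\varepsilon$, and each of the others has length at most $4\varepsilon$. Hence $1\le(4n+2)\varepsilon$.

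*Upper bound.* Let $k=n-3$ and $0<\eta\le\frac12$, and take $F$ and $\hat\kappa_j$ from Lemmas 4.2 and 4.3. Consider a line of $n$ cells fed at cell $1$. With $\phi(x_1)=\min\{1,ex_1/\eta\}$, define
$$\begin{aligned}\zeta_1&=x_1+[x_1-\eta]_+/\eta,\\\zeta_2&=\zeta_1-\phi(x_1)F_1(x_2,x_3),\\\zeta_3&=\zeta_2-\phi(x_1)F_2(x_2,x_3),\\\zeta_{3+j}&=\phi(x_1)\,\hat\kappa_j(x_2,x_3)\min\{x_{3+j},3\},\qquad1\le j\le k.\end{aligned}$$
These functions are Lipschitz continuous. They are non-negative because $\zeta_1\ge\eta\phi/e$. Cells $2$ and $3$ form a clock that runs at speed $\phi$ and is driven by the flow from cell $1$.

Fix an input $u$. We construct a solution with $z=\zeta(x)$, which by uniqueness is the solution of (2.1). Let $\dot x_1=u-\zeta_1(x_1)$ with $x_1(0)=0$. Since $u\le1$, we have $z_1\le1$ and $0\le x_1\le2\eta$. The definitions then give
$$z_1\le\phi,\qquad z_3\le(1+\eta)\phi,\qquad z_1\le\eta\phi\ \text{ whenever }x_1\le\eta. \tag{4.1}$$

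Let $\tau(t)=\int_0^t\phi(x_1)$ be the clock time, and let $Z_i(t)=\int_0^tz_i$. The clock cells follow $(x_2,x_3)=\xi(\tau(t))$. By (4.1), $Z_3(t)=\int_0^{\tau(t)}v$ for some measurable $v$ with $0\le v\le1+\eta$.

Set $x_{3+j}(t)=q_j(\tau(t))$, with $q$ as in Lemma 4.2. By that lemma and linearity, $\|q\|\le(1+\eta)(1+h/4+\eta)<3$. The truncation in $\zeta_{3+j}$ is therefore inactive, and (2.1) holds.

Fix $t$, and let $t'$ be the first time at which $\tau(t')=[\tau(t)-1]_+$. Since $Y(t)=Z_3(t)-\|q(\tau(t))\|$, Lemma 4.2 gives
$$|Y(t)-Z_3(t')|\le(1+\eta)(h/4+\eta). \tag{4.2}$$

It remains to compare clock time with real time. Put $t''=[t-1]_+$, and note that $t'\le t''$ because $\dot\tau\le1$. Suppose that $x_1(s)\ge\eta$ for some $s\in(t',t'')$. Since $\dot x_1\ge-x_1$ whenever $x_1\le\eta$, we would have $\phi=1$ on $[s,s+1]$, and by continuity also just before $s$. This contradicts $\tau(t)-\tau(t')\le1$.

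Thus $x_1<\eta$ on $(t',t'')$, and (4.1) gives $Z_1(t'')-Z_1(t')\le\eta$. Therefore
$$U(t-1)-Z_3(t')=x_1(t'')+\big(Z_1(t'')-Z_1(t')\big)+x_2(t')+x_3(t')\in[0,4\eta].$$
With (4.2), the error is at most $(1+\eta)(h/4+\eta)+4\eta$. Letting $\eta\downarrow0$ gives $\varepsilon_n\le h/4=1/(4(n-4))$. ∎

## 5. Conclusions

We have quantified the cost of replacing a constant travel time by intermediate cells. As the tolerated error $\varepsilon$ tends to zero, the least number of cells is asymptotic to $1/(2\pi\varepsilon^2)$ for monotone networks, and to $1/(4\varepsilon)$ for unrestricted Lipschitz continuous feedback. In the monotone class, the linear chain is asymptotically optimal, although a point queue beats it when $n=1$.

The faster construction uses large gains and lets every cell read the state of three common cells. We do not know whether nearest-neighbor feedback can achieve an error of order $1/n$, or whether first-in-first-out diverges are enough to break the square-root barrier. The exact value of $\varepsilon_n^{\rm mon}$ for fixed $n$ also remains open.
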